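# Optimal Memory Capacity of Neural Networks with Non-additive Dendritic Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** If dendritic branches sum their inputs non-additively, the response of a neuron depends on which synapses share a branch. Counting arguments have long suggested that this placement is a large store of memory, but counting yields only upper bounds. Here, we prove that a recurrent associative memory attains the bound. We consider $N$ binary neurons with $B$ identical spiking branches each. Every neuron receives one synapse from every other, with a random weight $\pm1$ that never changes. Learning only assigns synapses to branches or silences them. First, we show that for rare, strong dendritic spikes and $B$ at least a power of $N$, an explicit rule stores $(1-\varepsilon)N\log_2B$ random patterns. This is optimal, and it exceeds the capacity $2N$ of additive neurons with arbitrary real weights by a diverging factor. Second, we show that at this load the patterns have extensive basins of attraction against worst-case errors and withstand thermal noise for exponentially long times. With basins smaller by a polylogarithmic factor, they are exact fixed points. The largest capacity, $(1+o(1))N\log_2N$, requires an intermediate number of branches.

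Keywords: associative memory, nonlinear dendrites, structural plasticity, storage capacity

## I. Introduction: Storing memories in the placement of synapses

Synaptic inputs that arrive together on one dendritic branch can elicit a local spike, while inputs to different branches add approximately linearly [1]. A neuron therefore resembles a small two-layer network [2]. A basic question is how much memory this structure provides.

For single neurons, statistical physics has mostly addressed the learning of weights. An additive neuron stores two random associations per synapse [3]. For branches with fixed, disjoint sets of inputs, replica calculations predict a bounded capacity per synapse for smooth nonlinearities, and growth like $\sqrt{\ln B}$ with the number $B$ of branches for step-like ones [4–6].

Poirazi and Mel [7] proposed that a larger reservoir lies in the choice of which synapses share a branch. They estimated it by counting wirings, found that the count peaks at an intermediate branch number, and compared it with simulations. Rewiring rules have since been studied numerically [8,9]. A count does not show that different wirings compute sufficiently different functions, that a suitable wiring can be found, or that it tolerates errors. We know of no proof that the estimate is achievable. Logarithmically many bits per synapse are known for strongly pruned networks [10]. There the information lies in the choice of connected pairs, so that $N$ neurons still hold $O(N^2)$ bits.

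For recurrent networks, Breuer, Timme and Memmesheimer [11] introduced spiking branches into the Hopfield model [12]. With Hebbian couplings, their mean-field theory gives greater tolerance to noise, which is best at an intermediate branch number. At zero temperature the dendrites only lower the effective threshold, and the capacity does not exceed the classical $0.138N$. They identified learning rules adapted to dendrites as an important open problem. Recent work trains the weights of recurrent dendritic networks on classification tasks [13]. Dense associative memories store superlinearly many patterns, but with far more than $N^2$ couplings [14].

In this article, we determine the optimal capacity of networks of the neurons of Ref. [11] when the placement of synapses is learned. We first turn the count of Ref. [7] into an upper bound. We then construct a rule that attains it with error correction, and derive the consequences for the dynamics and for the number of branches. The proofs are given in the appendices.

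## II. Results

### A. Network model with fixed weights and variable placement

Consider $N=kB$ neurons with states $v_n\in\{-1,+1\}$. Each has $B$ branches with room for $k$ synapses per branch. The weights $w_{nm}$ are independent unbiased signs, drawn either for all $n\ne m$, or for $n<m$ with $w_{mn}=w_{nm}$.

A *placement* assigns to each neuron $n$ disjoint sets $M_{n,1},\dots,M_{n,B}$ of at most $k$ other neurons. Synapses in none of these sets are silent. With the transfer function of Ref. [11], the somatic input is

$$
G_n(v)=\sum_{b=1}^B f\Big(\sum_{m\in M_{n,b}}w_{nm}v_m\Big),\qquad
f(u)=\begin{cases}u,&u<\theta,\\ D,&u\ge\theta.\end{cases}\tag{1}
$$

At each time step, a uniformly chosen neuron $n$ is set to $\pm1$ with probability $[1+e^{\mp2(G_n-\Theta)/T}]^{-1}$. Here $\Theta$ is the somatic threshold and $T$ the temperature. At $T=0$ the neuron is set to $\mathrm{sign}(G_n-\Theta)$, with $\mathrm{sign}(0)=1$.

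The patterns $\xi^1,\dots,\xi^P$ are independent and uniform in $\{-1,+1\}^N$, and independent of the weights. We write $S_j$ for a sum of $j$ independent unbiased signs. The spike probability of a full branch under random input is

$$
\nu=\Pr[S_k\ge\theta].
$$

### B. Counting bound for the capacity

The upper bound holds even with much more freedom than a placement offers. Call neuron $n$ *unstable* in pattern $p$ if its zero-temperature update at $\xi^p$ differs from $\xi_n^p$. Let $h_2$ be the binary entropy in bits.

**Theorem 1.** Fix any function $f$, any set of $q\le N$ weight values, and $0\le\rho<1/2$. Let each neuron choose its own threshold and, on each branch, up to $k$ synapses with weights from this set. Presynaptic partners may be repeated, and only self-couplings are excluded. If

$$
P\,[1-h_2(\rho)]\ \ge\ (N-B)\log_2B+N\log_2(32q),\tag{2}
$$

then with probability $1-o(1)$ every such network has more than $\rho N$ unstable neurons in some pattern.

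The proof uses the count of Ref. [7] (App. A1).

### C. Attaining the bound with error correction

Our main result is that placement alone attains the leading term of Eq. (2).

**Theorem 2.** For every $\varepsilon\in(0,1/3)$ and $\gamma\in(0,1)$ there are constants $K,c>0$ with the following property. Suppose that $B\ge N^\gamma$ and

$$
K\sqrt k\le\theta\le k/K,\qquad \nu\ge(\ln N)^{-3},\qquad D\ge\theta+\sqrt k/\nu .\tag{3}
$$

Let $P=\lfloor(1-\varepsilon)N\log_2B\rfloor$, and put

$$
\delta=\nu^4,\qquad \delta_0=e^{-c/\sqrt\nu},\qquad \mu=c\,(D-\theta)\sqrt{\nu B}.
$$

Then $\delta_0\le\delta^2$, and there are a common threshold $\Theta$ and a randomized placement rule for which the following holds with probability $1-o(1)$ as $N\to\infty$. For every pattern $p$ and every state $v$ at Hamming distance $s\le\delta N$ from $\xi^p$,

$$
\#\big\{n:\ \xi_n^p\,[G_n(v)-\Theta]<\mu\big\}\ \le\ \tfrac18\max\{s,\delta_0N\}.\tag{4}
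$$

Thus $\delta N$ is a basin radius, $\delta_0$ a residual error and $\mu$ a margin. The state $v$ may be chosen with full knowledge of the network. Eq. (3) includes two regimes of particular interest (App. A7).

1. **Extensive basins.** For any $k\ge K^4$, take $\theta=K\sqrt k$. Then $\delta$ is bounded below independently of $N$. A small residual error is allowed, as in the Hopfield model at extensive load.
2. **Exact storage.** For $k\ge6K^2\ln\ln N$, one can choose $\theta$ such that $(\ln N)^{-3}\le\nu\le(\ln N)^{-5/2}$. Then $\delta_0N<1$, so all patterns are exact fixed points, and $\delta\ge(\ln N)^{-12}$.

### D. Learning one branch at a time

Each neuron learns separately and never revises a branch. It fills branch $t$ with a set $M$ of unused synapses, drawn with probability proportional to

$$
W(M)=\prod_{p=1}^P\Big[1+\lambda_t^p\,\chi_t\Big(\sum_{m\in M}w_{nm}\xi_m^p\Big)\Big].\tag{5}
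$$

The function $\chi_t$ is close to the standardized indicator of a dendritic spike. The small number $\lambda_t^p$ is computed from the branches already filled, and signals whether pattern $p$ needs more or less somatic input. The functions $\chi_t$ and the branch sizes are fixed in advance, independently of the patterns. Given these, learning takes $O(PN^{k+1})$ arithmetic operations and function evaluations per neuron, which is polynomial for fixed $k$.

The construction has to overcome three obstacles.

First, different candidate sets share synapses, so their responses are correlated. We remove all low-order terms from the spike indicator. For rare spikes this changes it only slightly, and the remaining correlations are harmless (Apps. A2 and A5).

Second, no branch may waste its share of about $k\log_2B$ bits. We equalize the information carried by the branches by leaving a few of their slots empty, which tunes their spike probabilities (App. A4).

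Third, Eq. (4) concerns exponentially many states, and all neurons are trained on the same patterns. We could control this if the learned placement were distributed like a random one, given the inputs. A random placement, however, has no margin. We therefore divide the branches into two *sectors*. Each sector by itself is distributed almost like a random placement, while their targets are coordinated so that the sum of their outputs stays away from the threshold (Apps. A3 and A6).

Several ingredients come from other fields. Successive selection with graded variances is used in sparse regression codes [15]. Sampling by likelihood and comparing with a planted distribution follow Refs. [16,17]. Our learning signal is a discrete version of Föllmer's drift [18]. The removal of low-order terms uses the duality behind approximate resilience [19], and the union bound over perturbations follows Ref. [20].

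### E. Convergence and robustness against thermal noise

Eq. (4) controls the dynamics without an energy function. Let $s_t$ be the Hamming distance from $\xi^p$ after $t$ updates, and let $\delta_T=\max\{\delta_0,8e^{-2\mu/T}\}$.

**Corollary 1.** Suppose that Eq. (4) holds and $0\le T\le2\mu/\ln(16/\delta)$. For every pattern and every initial state with $s_0\le\delta N/2$,

$$
\mathrm E[s_t]/N\ \le\ \delta_T/3+e^{-3t/(4N)}+3t\,3^{-\delta N/2}.\tag{6}
$$

The last term also bounds the probability of exceeding distance $\delta N$ by time $t$. In the regime of exact storage at $T=0$, the state equals $\xi^p$ after $\lceil2N\ln N\rceil$ updates with probability $1-o(1)$, and then remains there.

### F. Dependence of the capacity on the number of branches

Theorem 1 with $\rho=0$ and the regime of exact storage give matching bounds.

**Corollary 2.** Let $B\ge N^\gamma$ and $k/\ln\ln N\to\infty$. For the best choice of $\theta$ and $D$, the number of random patterns that a placement can make exact fixed points is

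$$
P_{\max}=(1+o(1))\,N\log_2B.
$$

In units of $N\log_2N$, the upper bound for arbitrary $B$ is

$$
\Big(1-\frac1k\Big)\frac{\ln B}{\ln N}+o(1).
$$

A constant fraction of the capacity is lost if the branches are few, with $B\le N^a$ for some $a<1$. A constant fraction is also lost if they are so many that $k$ stays bounded, because permuting branches does not change the neuron. In between, for example at $k\approx\ln N$, the full value $N\log_2N$ is attained to leading order.

## III. Conclusion: Non-additive dendrites store $\log_2B$ bits per synapse

We have shown that the counting estimate of Ref. [7] is the true capacity, to leading order, of a recurrent network with rare and strong dendritic spikes. Error correction costs an arbitrarily small fraction of it. By Theorem 1, nothing further is gained at this order by also choosing presynaptic partners or by learning weights with $o(\log B)$ bits of precision.

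This confirms the expectation of Ref. [11] that learning adapted to dendrites improves associative memory, and shows that the gain is unbounded. It also shows where the gain resides. The mean-field theory of Ref. [11] averages the somatic input over the distribution of synapses among branches. In our network that average carries no information about the patterns, and the whole memory lies in the deviation from it.

The results are asymptotic, and our constants are far from biological values. We have not determined the capacity for frequent or weak spikes, for very small $k$, or for sign-constrained weights. It also remains open whether exact fixed points and extensive basins can be combined at full capacity, and whether an online rule can replace the search in Eq. (5).

## Appendix A1: Counting the wirings of a neuron

We prove Theorem 1. By discarding patterns, we may take $P$ to be the least integer satisfying Eq. (2).

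A branch is a multiset of at most $k$ pairs, each consisting of a presynaptic neuron and a weight. There are at most $\binom{qN+k}{k}\le F:=(2eqB)^k$ of these. The function $G_n$ is determined by a multiset of $B$ branches, so the number of such functions is at most

$$
[e(F+B)/B]^B\le(2eF/B)^B\le(4e^2q)^NB^{N-B}.
$$

As the threshold varies, each function yields at most $P+1$ output sequences.

If every pattern has at most $\rho N$ unstable neurons, then some neuron is unstable in at most $\rho P$ patterns. The bits of a neuron are independent of its inputs. A given output sequence therefore makes at most $\rho P$ errors with probability at most $2^{-P[1-h_2(\rho)]}$. The union bound gives total probability at most $N(P+1)(4e^2/32)^N\to0$. ∎

## Appendix A2: Spike statistics of a single branch

For the proof of Theorem 2 we set

$$
\eta=\varepsilon/18,\quad L=\lceil1/\eta\rceil,\quad J=\lceil10/(\eta\gamma)\rceil,\quad A=2(1+8\eta)\ln2,\quad \ell=\nu^{-1/2}.
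$$

The symbols $C,c'$ denote positive constants that depend only on $\varepsilon$ and $\gamma$ and may change from line to line. They do not depend on $K$, which is chosen last and sufficiently large. We then take $N$ large.

Eq. (3) and Hoeffding's inequality give $k\ge K^4$ and $\nu\le e^{-K^2/2}$, so $k$ and $\ell$ are large. Since $\ell\le(\ln N)^{3/2}$, both $\ell^C$ and $e^{C\sqrt\ell}$ are $B^{o(1)}$.

Call a branch size $j$ *admissible* if $(1-\eta)k\le j\le k$ and $j\equiv k\pmod 2$. Put $\nu_j=\Pr[S_j\ge\theta]$.

**Lemma 1.**

(a) For admissible $j$ there is a function $g_j(S_j)$, orthogonal to all polynomials of degree less than $J$ in the $j$ signs, such that

$$
\|\mathbf 1\{S_j\ge\theta\}-\nu_j-g_j\|_\infty\le C\nu_j^{7/8}.
$$

(b) We have $\nu_j\le\nu$ for admissible $j$. Given $c_0>0$, if $K$ is large enough, then for every $a\in[c_0\nu,\nu/2]$ some admissible $j$ satisfies $(1-\eta)a\le\|g_j\|_2^2\le a$.

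(c) Reversing $s$ specified signs changes $\mathbf 1\{S_j\ge\theta\}$ with probability at most $\sqrt{2s/j}$.

*Proof.* (a) A polynomial $\phi$ of degree at most $J$ in independent unbiased signs satisfies $\|\phi\|_8\le7^{J/2}\|\phi\|_2$ and $\|\phi\|_2\le e^J\|\phi\|_1$ [21, Theorems 9.21 and 9.22]. Hölder's inequality then gives

$$
|\mathrm E[\mathbf 1\{S_j\ge\theta\}\phi]|\le\nu_j^{7/8}\|\phi\|_8\le C\nu_j^{7/8}\|\phi\|_1.
$$

By the Hahn–Banach theorem, there is a function $\psi$ with $\|\psi\|_\infty\le C\nu_j^{7/8}$ that has the same inner products as the indicator with all these polynomials. Averaging over permutations makes $\psi$ a function of $S_j$. Take $g_j=\mathbf 1\{S_j\ge\theta\}-\psi$.

(b) Round $\theta$ up to an integer with the parity of $k$, which leaves the admissible $\nu_j$ unchanged. Adding two signs gives

$$
\nu_{j+2}-\nu_j=\tfrac14\big(\Pr[S_j=\theta-2]-\Pr[S_j=\theta]\big)=\frac{\theta-1}{2(j-\theta+2)}\Pr[S_j=\theta].
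$$

For $u\ge\theta$, the ratio $\Pr[S_j=u+2]/\Pr[S_j=u]=(j-u)/(j+u+2)$ is at most $1-\theta/k$. Hence $\theta/k\le\Pr[S_j=\theta]/\nu_j\le1$. Using $j\ge k/2$ and $2\le\theta\le k/4$, we obtain

$$
1+\frac{\theta^2}{4k^2}\le\frac{\nu_{j+2}}{\nu_j}\le1+\frac{2\theta}k .
$$

So $\nu_j$ increases with $j$, and its smallest admissible value is at most $\nu e^{-\eta K^2/32}$.

By (a), $\|g_j\|_2^2=\nu_j[1+O(\nu^{3/8})]$. For large $K$, these numbers run from below $c_0\nu$ to above $\nu/2$, with consecutive ratios at most $1/(1-\eta)$. Take the largest admissible $j$ with $\|g_j\|_2^2\le a$.

(c) We may assume $s\le j/2$. Let $u_1$ be the sum of the reversed signs and $u_2$ the sum of the others. The indicator changes only if $\theta-|u_1|\le u_2<\theta+|u_1|$. This leaves at most $|u_1|$ values of $u_2$, each of probability at most $(j-s)^{-1/2}$. Finally, $\mathrm E|u_1|\le\sqrt s$. ∎

## Appendix A3: Targets for the two sectors

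The standardized outputs $Y_1,Y_2$ of the sectors will enter the soma as $Y_1+\sigma Y_2$. For each pattern, each sector receives a label $\zeta$ that names a target interval $I_\zeta$ for its output. With constants $r\ge2$ and $0<\sigma\le1$, the intervals are:

| Sector | Labels | Intervals, with $I_{-\zeta}=-I_\zeta$ |
|---|---|---|
| 1 | $\pm1,\pm2$ | $I_1=[-\sigma,(r+3)\sigma]$, $I_2=[(r+2)\sigma,\infty)$ |
| 2 | $0,\pm1$ | $I_0=[-r-1,r+1]$, $I_1=[r,\infty)$ |

In each sector, choose a partition of unity $h^0_\zeta$ supported in these intervals, with $h^0_{-\zeta}(x)=h^0_\zeta(-x)$. Interpolating by $\cos^2$ and $\sin^2$ on the overlaps gives $|(h^0_\zeta)'|\le C(h^0_\zeta)^{1/2}$. If the sector has $a$ labels, put

$$
h_\zeta=(1-ae^{-\ell})h^0_\zeta+e^{-\ell},\qquad Q_0(\zeta)=\mathrm E\,h_\zeta(z).
$$

Here and below, $z$ is standard normal.

Let $\beta_i$ be the $Q_0$-probability of $|\zeta|=1$ in sector $i$. Given $r$, choose $\sigma$ so small that $\Pr[|z|\le(r+3)\sigma]\le\Pr[|z|\ge r+1]$. Then

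$$
\beta_1\le\beta_2\le\Pr[|z|\ge r]+2e^{-\ell}.
$$

We fix $r=r(\eta)$ so large that, for large $K$, the entropies of the two laws $Q_0$ satisfy

$$
\mathrm{Ent}_1+\mathrm{Ent}_2\le\ln2+\eta^2.\tag{7}
$$

Neuron $n$ draws independent uniform variables $\omega^p\in[0,1]$ and sets

$$
\zeta_1^p=\xi_n^p\,(2-\mathbf 1\{\omega^p\le\beta_1\}),\qquad \zeta_2^p=\xi_n^p\,\mathbf 1\{\omega^p\le\beta_2\}.\tag{8}
$$

By symmetry, the labels of either sector are independent over $p$ with law $Q_0$.

The pair $\xi_n^p(\zeta_1^p,\zeta_2^p)$ equals $(2,0)$, $(2,1)$ or $(1,1)$. In each case, outputs inside the target intervals give $\xi_n^p(Y_1+\sigma Y_2)\ge\sigma$. Consequently,

$$
\mathrm{dist}(Y_i,I_{\zeta_i^p})\le\sigma/4\ \text{ for }i=1,2\quad\Longrightarrow\quad\xi_n^p(Y_1+\sigma Y_2)\ge\sigma/2.\tag{9}
$$

## Appendix A4: Branch sizes and learning signals

Fix a sector $i$. Put $\sigma_1=1$, $\sigma_2=\sigma$ and $U^2=\eta^2\nu B/(2A)$, and define

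$$
H_\zeta(V,x)=\mathrm E\,h_\zeta(x+\sqrt V z).
$$

These functions sum to one over $\zeta$ and satisfy $\partial_VH_\zeta=H_\zeta''/2$, where primes denote derivatives in $x$. Moreover,

$$
|H_\zeta'|\le C\sqrt{H_\zeta},\qquad |H_\zeta^{(a)}|\le C(\ell/V)^{a/2}H_\zeta\quad(1\le a\le4).\tag{10}
$$

The first bound follows from $|h_\zeta'|\le C\sqrt{h_\zeta}$ and Jensen's inequality. For the second, write $H_\zeta^{(a)}=V^{-a/2}\mathrm E[\mathrm{He}_a(z)h_\zeta(x+\sqrt Vz)]$, with $\mathrm{He}_a$ the Hermite polynomial. The region $|z|\le2\sqrt\ell$ contributes at most $C\ell^{a/2}H_\zeta$ to the expectation. By Cauchy–Schwarz, the rest contributes at most $Ce^{-\ell}\le CH_\zeta$.

We now define recursively deterministic sizes $k_t$, numbers $d_t$ and functions $\chi_t$, together with a probability vector $Q_t$ that depends on branch inputs $u_1,\dots,u_t$. Expectations in this appendix refer to independent $u_t$ distributed as $S_{k_t}$. We write

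$$
V_t=1-\sum_{s\le t}d_s^2,\qquad \Gamma_t=\sum_{s\le t}d_s\chi_s(u_s),\qquad R_t(\zeta)=\ln\frac{Q_t(\zeta)}{H_\zeta(V_t,\Gamma_t)},
$$

and $\Delta_t=\max_\zeta R_t-\min_\zeta R_t$. Then $R_0=0$. Since $R_t$ compares two probability vectors, $|R_t|\le\Delta_t$.

Call step $t$ *active* if $\Delta_0,\dots,\Delta_{t-1}\le1$. Evaluating $H_\zeta$ at $(V_{t-1},\Gamma_{t-1})$, put

$$
b_\zeta=\frac{H_\zeta'}{H_\zeta},\qquad \bar b=\sum_\zeta Q_{t-1}(\zeta)b_\zeta,\qquad
F_t=\mathrm E\Big[\mathbf 1_{\rm active}\sum_\zeta Q_{t-1}(\zeta)(b_\zeta-\bar b)^2\Big].
$$

In an active step $Q_{t-1}\le eH$, so Eq. (10) gives $F_t\le C$. Lemma 1(b) therefore provides an admissible $k_t$ such that $d_t:=\|g_{k_t}\|_2/(\sigma_iU)$ satisfies

$$
(1-\eta)A/B\ \le\ d_t^2(F_t+\eta^2)\ \le\ A/B.\tag{11}
$$

We complete the step by setting

$$
\chi_t=\frac{g_{k_t}}{\|g_{k_t}\|_2},\qquad
\lambda_t(\zeta)=\mathbf 1_{\rm active}\,d_t(b_\zeta-\bar b),\qquad
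Q_t(\zeta)=Q_{t-1}(\zeta)[1+\lambda_t(\zeta)\chi_t(u_t)].\tag{12}
$$

We stop at the first $t$ with $V_t\le2\ell^{-2}$ and call it $B_i$.

Since $c'/B\le d_t^2\le C/B$, the recursion ends, and $V_t\ge\ell^{-2}$ throughout. The variable $\chi_t(u_t)$ has mean zero, variance one and absolute value at most $C\ell$. By Eq. (10),

$$
|\lambda_t|,\ |\lambda_t\chi_t|\le C\ell^3B^{-1/2}=o(1).\tag{13}
$$

Hence $Q_t$ is positive. It sums to one because $\sum_\zeta Q_{t-1}\lambda_t=0$. Eq. (11) also gives

$$
\mathrm E\sum_\zeta Q_{t-1}(\zeta)\lambda_t(\zeta)^2=d_t^2F_t\le A/B.\tag{14}
$$

**Lemma 2.**

(a) $B_1+B_2\le(1-4\eta)B$.

(b) If $\zeta$ is drawn from $Q_{B_i}$ given $u_1,\dots,u_{B_i}$, then $\Pr[\mathrm{dist}(\Gamma_{B_i},I_\zeta)>\sigma/16]\le Ce^{-\ell}$.

*Proof.* (a) Since $Q_t$ is a martingale, the expected decrease of its entropy in step $t$ is

$$
\mathrm E\sum_\zeta Q_{t-1}(1+\lambda_t\chi_t)\ln(1+\lambda_t\chi_t)=\big(\tfrac12+o(1)\big)d_t^2F_t,
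$$

where we used Eq. (13). Thus $\sum_td_t^2F_t\le(2+o(1))\mathrm{Ent}_i$. We sum the lower bound in Eq. (11) over both sectors, using Eq. (7) and $\sum_td_t^2\le1$ in each sector. This gives

$$
\frac{B_1+B_2}B\le\frac{2\ln2+4\eta^2+o(1)}{(1-\eta)A}\le\frac{1+3\eta^2}{(1-\eta)(1+8\eta)}\le1-4\eta .
$$

(b) In an active step, expand $\ln(1+\lambda_t\chi_t)$ to second order. Expand $\ln H_\zeta$ to second order in $x$ and to first order in $V$. By Eq. (10) and the heat equation, the remainders are $O(\ell^CB^{-3/2})$. Subtracting the expansions gives

$$
\begin{aligned}
R_t(\zeta)-R_{t-1}(\zeta)={}&-d_t\bar b\chi_t-\tfrac12d_t^2\bar b^2\chi_t^2+d_t^2b_\zeta\bar b\\
&+d_t^2(\chi_t^2-1)\Big(b_\zeta\bar b-\frac{H_\zeta''}{2H_\zeta}\Big)+O(\ell^CB^{-3/2}).
\end{aligned}
$$

The first two terms do not depend on $\zeta$ and do not affect $\Delta_t$. The remainders sum to at most $B^{-1/4}$.

The fourth term, set to zero in inactive steps, is a martingale difference bounded by $\ell^C/B$. By the maximal form of Azuma's inequality, all its partial sums are at most $B^{-1/4}$ in absolute value, for every $\zeta$, except with probability $8\exp(-B^{1/2}/\ell^C)\le e^{-\ell}$.

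For the third term, $\sum_\zeta H_\zeta'=0$ implies

$$
|\bar b|=\Big|\sum_\zeta(e^{R_{t-1}(\zeta)}-1)H_\zeta'\Big|\le C\Delta_{t-1}.
$$

Outside the exceptional event, every active step therefore satisfies

$$
\Delta_t\le4B^{-1/4}+C\sqrt\ell\,\sum_{s\le t}\frac{d_s^2}{\sqrt{V_{s-1}}}\,\Delta_{s-1}.
$$

Now $\sum_sd_s^2/\sqrt{V_{s-1}}\le\int_0^1V^{-1/2}dV=2$. The discrete Gronwall inequality yields $\Delta_t\le4B^{-1/4}e^{2C\sqrt\ell}=o(1)$. By induction, all steps are active and $Q_{B_i}(\zeta)\le eH_\zeta(V_{B_i},\Gamma_{B_i})$.

Finally, if $x$ is farther than $\sigma/16$ from $I_\zeta$, then

$$
H_\zeta(V_{B_i},x)\le e^{-\ell}+\Pr[\sqrt2|z|/\ell>\sigma/16]\le Ce^{-\ell}.
$$

Summing over the at most four labels proves (b). ∎

## Appendix A5: Comparison of the learned placement with a random placement

We first specify the rule completely. Divide the neurons into $L$ groups whose sizes differ by at most one. For each group, fix two disjoint *pools* of neurons outside it, of sizes $kB_i+\lceil\eta N\rceil$ for $i=1,2$. Lemma 2(a) shows that there is room for them.

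Sector $i$ of neuron $n$ uses pool $i$ of its group. It sees the array $X$ with entries $x_m^p=w_{nm}\xi_m^p$, for $m$ in the pool, and the labels $\zeta^p$ of Eq. (8). For $t=1,\dots,B_i$ it draws a set $M_t$ of $k_t$ unused members of the pool according to Eq. (5). The signal $\lambda_t^p$ is $\lambda_t(\zeta^p)$ from Eq. (12), evaluated at the inputs $u_s^p=\sum_{m\in M_s}x_m^p$ for $s<t$. All remaining synapses are silent and all remaining branches are empty.

For comparison, define the *planted law* $\tau_t$ of $(X,\zeta,M_1,\dots,M_t)$ as follows. The array $X$ is uniform. The $M_s$ are uniformly random disjoint sets of sizes $k_s$, independent of $X$. Given these, the labels are independent, and $\zeta^p$ has law $Q_t$ evaluated at $u_1^p,\dots,u_t^p$.

**Lemma 3.** The law of $(X,\zeta,M_1,\dots,M_{B_i})$ under the learning rule is within total variation distance $N^{-2}$ of $\tau_{B_i}$.

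*Proof.* Initially the law is $\tau_0$. Let $Z$ be the average of $W(M)$ over all candidate sets at step $t$. Take as reference measure $\tau_{t-1}$ followed by a uniform choice of $M_t$. One learning step applied to $\tau_{t-1}$ has density $W(M_t)/Z$. By Eq. (12), $\tau_t$ has density $W(M_t)$. The distance between these two laws is therefore $\frac12\mathrm E_{\tau_{t-1}}|Z-1|$.

Applying the same learning step to two laws cannot increase their distance. It thus suffices to show that $\mathrm E_{\tau_{t-1}}|Z-1|\le3N^{-4}$. Write $j=k_t$.

*Size of the signals.* Under $\tau_{t-1}$, the $\lambda_t^p$ are independent over $p$. By Eq. (14), the sum $\Lambda=\sum_p(\lambda_t^p)^2$ has mean at most

$$
PA/B\le2(1-10\eta)k\ln B\le2(1-9\eta)j\ln B.
$$

Eq. (13) and Hoeffding's inequality show that

$$
\Lambda\le2(1-8\eta)j\ln B\tag{15}
$$

except with probability $\exp(-c'P/\ell^{12})$.

Condition on the labels, the earlier sets and the columns of $X$ in those sets. The unused columns are still uniform, so $\mathrm E\,W(M)=1$ and $\mathrm E|Z-1|\le2$. The failure of Eq. (15) thus contributes less than $N^{-4}$, and we assume Eq. (15) from now on.

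*Truncation.* Let $W_*=B^{(1-6\eta)j}$ and $\widetilde W=W\mathbf 1\{W\le W_*\}$. Let $\widetilde Z$ be the average of $\widetilde W$ over the candidates. Expanding each factor of $W^{1+\eta}$ gives

$$
\mathrm E\,W^{1+\eta}\le\exp\big[(\tfrac12+o(1))\,\eta(1+\eta)\Lambda\big]\le B^{\eta(1-7\eta)j}.
$$

Since $j\ge K^4/2$, it follows that

$$
0\le1-\mathrm E\widetilde Z\le W_*^{-\eta}\,\mathrm E\,W^{1+\eta}\le B^{-\eta^2j}\le N^{-10}.\tag{16}
$$

*Pairs of candidates.* By symmetry, all monomials of degree $a$ in $\chi_t$ have the same coefficient $\alpha_a$. It vanishes for $a<J$, and $\sum_a\alpha_a^2\binom ja=1$. For two candidates $M,M'$ with $m$ common elements, the correlation of their values of $\chi_t$ is

$$
\kappa(m)=\sum_a\alpha_a^2\binom ma\le(m/j)^J,
$$

and $\kappa(m)=0$ for $m<J$. We have $\mathrm E[W(M)W(M')]=\prod_p[1+(\lambda_t^p)^2\kappa(m)]\le e^{\Lambda\kappa(m)}$. Therefore

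$$
\mathrm E[\widetilde W(M)\widetilde W(M')]\le\min\{B^{2j\kappa(m)},W_*\}.\tag{17}
$$

If $m<J$ or $m\le jB^{-\eta}$, then $\kappa(m)\le B^{-\eta J}\le N^{-10}$. The right side of Eq. (17) is then at most $1+N^{-8}/2$.

For all other $m$, the right side is at most $B^{(1-3\eta)m}$. For $m\le(1-3\eta)j$ this follows from the first entry of the minimum, because $(1-3\eta)^{J-2}\le1/2$. For larger $m$ it follows from the second, because $1-6\eta\le(1-3\eta)^2$.

At least $\eta N$ columns are unused. For $m>jB^{-\eta}$, two independent uniform candidates thus share $m$ elements with probability at most

$$
\binom jm\Big(\frac j{\eta N}\Big)^m\le\Big(\frac{eB^\eta}{\eta B}\Big)^m\le B^{-(1-2\eta)m}.
$$

Altogether,

$$
\mathrm E\widetilde Z^2\le1+\tfrac12N^{-8}+\sum_{m\ge J}B^{-\eta m}\le1+N^{-8}.
$$

Together with Eq. (16), this gives $\mathrm E|Z-1|\le2N^{-10}+(N^{-8}+2N^{-10})^{1/2}\le2N^{-4}$. ∎

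## Appendix A6: Margins at all states near a pattern

We complete the proof of Theorem 2. Let $\Theta$ be the sum of $\mathrm Ef(S_{k_t})$ over the branches of both sectors. For a state $v$, let $u_t'$ be the input to branch $t$ of sector $i$, and put

$$
Y_i(v)=\frac1{(D-\theta)\sigma_iU}\sum_{t=1}^{B_i}\big[f(u_t')-\mathrm Ef(S_{k_t})\big].
$$

Then $G_n(v)-\Theta=(D-\theta)U(Y_1+\sigma Y_2)$.

Let $v$ arise from $\xi^p$ by reversing the neurons in a set $E$. We say that sector $i$ *fails at* $(p,E)$ if $\mathrm{dist}(Y_i(v),I_{\zeta_i^p})>\sigma/4$. Choose

$$
c=\min\Big\{\frac1{128L},\ \frac{\sigma\eta}{2\sqrt{2A}}\Big\}.
$$

By Eq. (9), a neuron has margin at least $\mu$ unless one of its sectors fails. For large $K$ we also have $c\ell\ge1$ and $\delta_0=e^{-c\ell}\le\ell^{-16}=\delta^2$.

*Reduction to independent planted sectors.* Fix a group and a sector index. Let $\Xi$ denote all pattern bits outside the group. The *data* of a neuron in the group are its weights from the pool, its labels and its sets $M_t$. Given $\Xi$, the data of different neurons in the group are independent. This also holds for symmetric weights, because the pool lies outside the group.

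The tuple $(X,\zeta,M_1,\dots,M_{B_i})$ is independent of the neuron's weights and of the part of $\Xi$ outside the pool. Replace its law by $\tau_{B_i}$, keeping this independence. By Lemma 3, the joint law of $\Xi$ and the data changes by at most $N^{-2}$. After the replacement, $\Xi$, the weights and the sequence of sets are independent and uniform.

The law of $\Xi$ is unchanged, so the two conditional laws of the data given $\Xi$ have expected distance at most $N^{-2}$. Couple them optimally, independently over the neurons of the group. The probability of any disagreement, summed over all groups and both sectors, is at most $2/N$. We may therefore use the planted law in the following estimates.

*Failure probability of one sector.* Fix $p$ and $E$ with $|E|\le\delta N$, and condition on $\Xi$ and the sets $M_t$. The weights are still uniform, so the $x_m^p=w_{nm}\xi_m^p$ are independent unbiased signs. Hence Lemma 2(b) applies to $u_t=u_t^p$ and $\zeta^p$.

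Since $f(u)=\min(u,\theta)+(D-\theta)\mathbf 1\{u\ge\theta\}$, we have $Y_i(v)-\Gamma_{B_i}=\Sigma_1+\Sigma_2+\Sigma_3$, where

$$
\begin{aligned}
\sigma_iU\,\Sigma_1&=\sum_t\big[\mathbf 1\{u_t'\ge\theta\}-\mathbf 1\{u_t\ge\theta\}\big],\\
\sigma_iU\,\Sigma_2&=\sum_t\big[\mathbf 1\{u_t\ge\theta\}-\nu_{k_t}-g_{k_t}(u_t)\big],\\
(D-\theta)\sigma_iU\,\Sigma_3&=\sum_t\big[\min(u_t',\theta)-\mathrm E\min(S_{k_t},\theta)\big].
\end{aligned}
$$

Each is a sum of independent centered terms. We bound the probability that it exceeds $\sigma/16$ in absolute value.

- By Lemma 1(c) and Cauchy–Schwarz, the variance of $\Sigma_1$ is at most $CU^{-2}\sum_t(|E\cap M_t|/k)^{1/2}\le C\sqrt\delta/\nu=C\ell^{-2}$. Its terms are bounded by $C\ell B^{-1/2}\le\ell^{-2}$. Bernstein's inequality gives $2e^{-c'\ell^2}$.
- By Lemma 1(a), the terms of $\Sigma_2$ are bounded by $C\nu^{3/8}B^{-1/2}$. Hoeffding's inequality gives $2e^{-c'\ell^{3/2}}$.
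- By the condition on $D$ in Eq. (3), reversing one sign changes $\Sigma_3$ by at most $C/(\ell\sqrt N)$. The bounded differences inequality gives $2e^{-c'\ell^2}$.

Together with Lemma 2(b), the sector fails at $(p,E)$ with probability at most $Ce^{-\ell}$, for every $\Xi$.

*Union bound.* Let $\bar s=\max\{s,\delta_0N,1\}$ for an integer $0\le s\le\delta N$, and let $m=\lfloor\bar s/(16L)\rfloor+1$. By conditional independence, the probability that this sector fails at $(p,E)$ in at least $m$ neurons of the group is at most

$$
(CeNe^{-\ell}/m)^m\le(16CeL\,e^{-(1-c)\ell})^m\le e^{-\ell m/2}.
$$

The number of sets $E$ of size at most $\bar s$ is at most

$$
(eN/\bar s)^{\bar s}\le e^{2c\ell\bar s}\le e^{\ell m/4}.
$$

Moreover, $\ell m\ge20\ln N$. This is clear if $\ell\ge20\ln N$, and otherwise $m\ge N^{1-20c}/(16L)\ge\sqrt N$. The union over $E$ thus has probability at most $N^{-5}$.

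We sum over the $P\le N^2$ patterns, the at most $N+1$ values of $s$, and the $2L$ choices of group and sector. With probability $1-o(1)$, for all $p$ and all $E$ of size $s\le\delta N$, at most $2L(m-1)\le\bar s/8$ neurons have a failing sector. If $\bar s=1$, this number is zero. Otherwise $\bar s=\max\{s,\delta_0N\}$. This proves Eq. (4). ∎

## Appendix A7: Parameter regimes and network dynamics

*The two regimes.* For $k\ge K^4$, the value $\theta=K\sqrt k$ is at most $k/K$. The corresponding $\nu$ is positive for each $k$ and tends to $\Pr[z\ge K]$ as $k\to\infty$. It is therefore bounded below.

If $k\ge6K^2\ln\ln N$, then $\theta=k/K$ gives $\nu\le e^{-k/(2K^2)}\le(\ln N)^{-3}$. Between these two thresholds, raising $\theta$ by $2$ lowers $\nu$ by a factor of at most $3$, by the ratio of point probabilities in Lemma 1(b). Some intermediate $\theta$ thus has $(\ln N)^{-3}\le\nu\le(\ln N)^{-5/2}$. For this choice $\delta_0\le\exp[-c(\ln N)^{5/4}]<1/N$.

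*Proof of Corollary 1.* The bound on $T$ gives $\delta_T\le\delta/2$. At distance $s\le\delta N$, Eq. (4) shows that the updated neuron ends in the wrong state with probability

$$
\pi\le\frac{\max\{s,\delta_0N\}}{8N}+e^{-2\mu/T}\le\frac{\max\{s,\delta_TN\}}{4N}.
$$

The distance rises with probability at most $\pi$ and falls with probability at least $s/N-\pi$. Its expected change is $\pi-s/N$.

For $\delta N/2\le s\le\delta N$, a fall is at least three times as likely as a rise, so $3^{s_t}$ is a supermartingale in this range. Starting from $\lceil\delta N/2\rceil$, the probability of exceeding $\delta N$ before dropping below $\delta N/2$ is at most $3^{1-\delta N/2}$. A union bound over starting times gives the stated exit probability.

Before an exit, $\mathrm E[s_{t+1}\mid v(t)]\le(1-\tfrac3{4N})s_t+\delta_T/4$. Iterating, and bounding $s_t$ by $N$ after an exit, gives Eq. (6).

If $\delta_0N<1$, the count in Eq. (4) is at most $s/8$ for every $s\le\delta N$, since it is an integer. At $T=0$ the pattern is then a fixed point, and the preceding argument holds with $\delta_T$ replaced by zero. For $t=\lceil2N\ln N\rceil$ it gives $\mathrm E[s_t]\le N^{-1/2}+o(1)$, which proves the last assertion. ∎
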